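# Incentives in Federated Learning: A Short Proof, a Counterexample, and the Exact Scope of Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), agents benefit from pooled data but bear the cost of their own contributions. Murhekar et al. [2023] proposed a budget-balanced mechanism for agents with linear costs. Their main theorem states that the mechanism has a Nash equilibrium (NE), and that an NE in which everyone contributes maximizes every $p$-mean welfare among positive contribution vectors. We show that **the welfare statement is false in its stated generality**, so it cannot be proved at full strength. We prove the existence statement in full and determine exactly when the welfare statement holds. With equal marginal costs, it follows from a single unilateral deviation, without derivatives or duality, and in a stronger form: the NE maximizes every agent's utility at once. With unequal marginal costs and agents who value money, every positive vector is Pareto dominated, so the statement fails at every positive NE. We also give two changes to the payments that restore a welfare guarantee for unequal costs.

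## 1 Introduction

Federated learning lets several agents train one model on data that they hold separately. Since everyone receives the model while contributors bear the costs, agents may supply too little data. A server can respond by taxing small contributors and subsidizing large ones.

Murhekar et al. [2023] study such a mechanism, $\mathcal M_\beta$. It pays each agent $\beta$ times the difference between her cost and the average cost of the others. From the marginal costs they compute a parameter $\beta^*$, and they assert the following.

**Claim 1** (Murhekar et al. [2023], Theorem 4.1). *The mechanism $\mathcal M_\beta$ has an NE for every $\beta\in[0,1]$. Any positive NE of $\mathcal M_{\beta^*}$ maximizes the $p$-mean welfare among positive contribution vectors, for every $p\le 1$.*

Their argument uses two systems of KKT conditions, an explicit construction of dual variables, and the Hessian of the $p$-mean. The conclusion is surprising, because different values of $p$ usually favor different outcomes. This leads to two questions:

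*Is there a direct reason for one equilibrium to maximize all of these welfare functions? For which costs does it do so?*

### 1.1 Our Contributions

**A Short Proof for Equal Marginal Costs:** In this case, $\mathcal M_{\beta^*}$ makes every utility a function of the total amount of data. An agent with a positive contribution can move that total in either direction. At a positive NE, the total must therefore be her favorite one, and so all agents are optimized simultaneously (Lemma 2). The only property of the $p$-mean that we use is monotonicity.

**Failure for All Other Costs:** Example 1 refutes Claim 1 with three agents. More generally, for any unequal marginal costs, we give an explicit redistribution of contributions that keeps the total fixed, costs no agent money, and saves some agent money. Together with a proof of existence for all $\beta$ and all linear costs, this gives the corrected statement, Theorem 4.1.

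**Mechanisms for Unequal Costs:** The conclusions of Claim 1 hold for all linear costs under a modified rule that lets the server keep a surplus (Theorem 5.1). Exact budget balance is also possible if utilities are linear in money and the server knows the payoffs (Theorem 5.2).

### 1.2 Related Work

**Welfare maximization in FL.** We use the model of Murhekar et al. [2023], which is related to that of Karimireddy et al. [2022]. We know of no other proof or earlier correction of Claim 1. Alkarmi et al. [2026] show that interior equilibria of a different mechanism, based on Shapley values, fail to maximize total welfare. They also adapt a message-passing mechanism that does maximize it.

**Mechanisms for public good provisioning.** Rewarding deviations from the average is due to Falkinger [1996]; see also Falkinger et al. [2000]. The idea behind Lemma 2 is classical: agents who face suitable fixed cost shares agree on the level of a public good (Lindahl [1919]; see Chan and Dinelli [2021] for the connection with matching payments). Buchholz et al. [2011] stress that efficient interior equilibria of matching mechanisms require special conditions. Our contribution is to apply this idea to Claim 1 and to show that it covers every cost vector for which the claim is true.

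**Concave games and teams.** Theorem 3.1 is a special case of the existence theorem of Rosen [1965]. We include a proof for completeness, adapting the quadratic penalty of Geanakoplos [2003]. Theorem 5.2 applies a principle from Radner [1962]: for a smooth concave team objective, person-by-person optimality implies global optimality.

## 2 Problem formulation

There are $n\ge2$ agents. Agent $i$ has a budget $B_i$ and contributes $s_i\ge0$ units of data at cost $c_i(s_i)=c_is_i+d_i$, where $c_i>0$. A mechanism pays her $\pi_i(s)$. Her remaining money and her utility are
$$b_i(s)=B_i-c_i(s_i)+\pi_i(s),\qquad U_i(s)=u_i\big(b_i(s),\|s\|_1\big),$$
where $u_i:\mathbb R_{\ge0}^2\to\mathbb R$ is continuous and concave. We say that she *values money* if $u_i(b,S)$ is strictly increasing in $b$. Murhekar et al. also assume $\partial u_i/\partial S>0$ and $\partial u_i/\partial b\ne0$. Our examples satisfy these conditions, but our proofs do not need them.

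A mechanism is *budget-balanced* if $\sum_i\pi_i(s)=0$ for all $s$. This holds for $\mathcal M_\beta$, whose payments are
$$\pi_i(s)=\beta\Big(c_i(s_i)-\frac1{n-1}\sum_{j\ne i}c_j(s_j)\Big).$$
Writing $\gamma=\beta/(n-1)$ and $\kappa=1-n\gamma$, we have under $\mathcal M_\beta$
$$b_i(s)=B_i-\kappa\,c_i(s_i)-\gamma\sum_j c_j(s_j).\tag{1}$$

The feasible set is $K=\{s\ge0: b_j(s)\ge0\text{ for all }j\}$, which we assume is nonempty. We write $s>0$ if every coordinate is positive.

**Definition 1** (Nash equilibrium). A vector $s\in K$ is an NE if $U_i(s)\ge U_i(x,s_{-i})$ for all $i$ and all $x$ with $(x,s_{-i})\in K$.

The *$p$-mean welfare* is $W_p(s)=\big(\frac1n\sum_iU_i(s)^p\big)^{1/p}$. It is the geometric mean at $p=0$ and the minimum at $p=-\infty$. Utilities are assumed positive wherever $W_p$ is evaluated. The $p$-mean is nondecreasing in each utility, and strictly increasing when $p$ is finite.

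**Remark 1.** Definition 1 follows program (5) of Murhekar et al., which lists the budget constraints of all agents and has no caps on contributions. Appendix A discusses caps and the alternative in which a deviating agent respects only her own budget.

## 3 Nash Equilibrium: Existence

We use Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point.

**Theorem 3.1.** *If $K$ is a nonempty polytope and each $U_i$ is continuous on $K$ and concave in $s_i$, then an NE exists.*

*Proof.* For $s\in K$, the set $I_i(s)=\{x:(x,s_{-i})\in K\}$ is a compact interval containing $s_i$. Its endpoints are a maximum and a minimum of finitely many affine functions of $s$, so they are continuous. Let $\phi_i(s)$ be the unique maximizer on $I_i(s)$ of the strictly concave function
$$x\mapsto U_i(x,s_{-i})-(x-s_i)^2.$$
If $s^k\to s$, then each point of $I_i(s)$ is a limit of points of $I_i(s^k)$. Hence every limit point of $\phi_i(s^k)$ is a maximizer for $s$, and $\phi_i$ is continuous.

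The continuous map $s\mapsto\frac1n\sum_i(\phi_i(s),s_{-i})$ sends $K$ to itself by convexity, so it has a fixed point $s$. Its $i$th coordinate is $s_i+(\phi_i(s)-s_i)/n$, and thus $\phi_i(s)=s_i$ for all $i$.

Suppose a deviation $x\in I_i(s)$ gains agent $i$ an amount $g>0$. By concavity, deviating to $s_i+t(x-s_i)$ gains at least $tg$ for $t\in(0,1)$. For small $t$ this exceeds the penalty $t^2(x-s_i)^2$, contradicting $\phi_i(s)=s_i$. $\square$

**Implications.** The theorem applies whenever the payments are affine and $\sum_i\pi_i(s)\le0$ for $s\ge0$. Indeed, each $U_i$ is then continuous and concave on the polyhedron $K$. Summing the budget constraints gives $\sum_ic_i(s_i)\le\sum_iB_i$, so $K$ is bounded. In particular, $\mathcal M_\beta$ has an NE for every $\beta\in[0,1]$.

## 4 Welfare Maximization: The Budget-Balanced Mechanism

We begin with the parameter in Claim 1 and a counterexample.

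**Definition 2** (The parameter $\beta^*$). Put $A=(\sum_i1/c_i)^{-1}$ and $C=\sum_ic_i$. Then $\beta^*$ is the root in $[0,1-1/n]$ of
$$C\beta^2-\big(An(n-2)+C\big)\beta+A(n-1)^2=0.\tag{2}$$

**Example 1.** Take three agents with $(c_1,c_2,c_3)=(4,4,8)$, $d_i=0$, $B_i=30$, and
$$u_i(b,S)=b+\frac{10\,c_iS}{S+5}.$$
Here $A=8/5$ and $C=16$. Equation (2) becomes $(2\beta-1)(5\beta-4)=0$, so $\beta^*=1/2$. Under $\mathcal M_{\beta^*}$,
$$b_1=30-2s_1-s_2-2s_3,\qquad b_2=30-s_1-2s_2-2s_3,\qquad b_3=30-s_1-s_2-4s_3.$$
Each $U_i$ is concave, and
$$\frac{\partial U_i}{\partial s_i}=-\frac{c_i}2+\frac{50\,c_i}{(\|s\|_1+5)^2}$$
vanishes when $\|s\|_1=5$. Thus $s^*=(1,1,3)$ is a positive NE. Compare it with $s'=(2,2,1)$:

| Contributions | Remaining money | Utilities |
|---|---|---|
| $s^*=(1,1,3)$ | $(21,21,16)$ | $(41,41,56)$ |
| $s'=(2,2,1)$ | $(22,22,22)$ | $(42,42,62)$ |

Every agent strictly prefers $s'$. Hence $W_p(s')>W_p(s^*)$ for all $p\in[-\infty,1]$, and Claim 1 is false.

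For the corrected statement we need two facts about $\beta^*$. Both follow from Cauchy–Schwarz, as shown in Appendix B.

**Lemma 1.** *Equation (2) has exactly one root $\beta^*$ in $[0,1-1/n]$. Moreover:*

1. *If all $c_i$ are equal, then $\beta^*=1-1/n$. Otherwise $C>n^2A$.*
2. *For every $i$, $(1-\beta^*)c_i\ge A$.*

The next lemma replaces the entire KKT argument.

**Lemma 2.** *Suppose each $b_j(s)$ is an affine function of $\|s\|_1$. If $s^*>0$ is an NE, then $U_i(s^*)\ge U_i(s)$ for every agent $i$ and every $s\in K$.*

*Proof.* Choose $t\in(0,1)$ so small that $x=s_i^*+t(\|s\|_1-\|s^*\|_1)$ is positive. The vector $(x,s^*_{-i})$ has the same total as $(1-t)s^*+ts\in K$. It is therefore feasible and gives the same utilities. By the NE condition and concavity,
$$U_i(s^*)\ \ge\ U_i(x,s^*_{-i})\ =\ U_i\big((1-t)s^*+ts\big)\ \ge\ (1-t)U_i(s^*)+tU_i(s).$$
Rearranging gives $U_i(s^*)\ge U_i(s)$. $\square$

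**Theorem 4.1.**

- **(a)** *For every $\beta\in[0,1]$, the mechanism $\mathcal M_\beta$ has an NE.*
- **(b)** *If $c_1=\dots=c_n$, then every positive NE of $\mathcal M_{\beta^*}$ maximizes each $U_i$ over $K$. It therefore maximizes $W_p$ over $K$ for every $p\in[-\infty,1]$.*
- **(c)** *If the $c_i$ are not all equal and all agents value money, then under $\mathcal M_{\beta^*}$ every positive feasible vector is Pareto dominated by another one. Hence, for every finite $p\le1$, no positive NE maximizes $W_p$ among positive feasible vectors.*

*Proof.* Part (a) was proved in Section 3.

(b) By Lemma 1, $\beta^*=1-1/n$, so $\gamma=1/n$ and $\kappa=0$. Then (1) reads $b_i(s)=B_i-\frac1n\big(c_1\|s\|_1+\sum_jd_j\big)$, and Lemma 2 applies.

(c) Write $\beta=\beta^*$. Dividing (2) by $n-1$ and rearranging gives
$$(1-\beta)(nA-\gamma C)=\kappa A.\tag{3}$$
Put $h_i=nA/c_i-1$, so that $\sum_ih_i=0$ and $c_ih_i=nA-c_i$. Given a positive $s\in K$, choose $t>0$ so small that $s'=s+th$ is positive. Then $\|s'\|_1=\|s\|_1$. Using (1), the identity $\kappa+n\gamma=1$, equation (3), and Lemma 1 in turn,
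$$
\begin{aligned}
\frac{b_i(s')-b_i(s)}t&=\kappa(c_i-nA)+\gamma(C-n^2A)\\
&=\kappa c_i-(nA-\gamma C)\\
&=\kappa\Big(c_i-\frac A{1-\beta}\Big)\ \ge\ 0,
\end{aligned}
$$
where $\kappa\ge0$ because $\beta\le1-1/n$. By the first line, these $n$ quantities sum to $C-n^2A>0$. So $s'$ is feasible, no agent is worse off, and some agent is strictly better off. $\square$

**Implications.** Part (c) is not vacuous for any cost vector. Take large budgets and $u_i(b,S)=b+20(1-\beta^*)c_iS/(S+5)$. As in Example 1, every positive vector with total $5$ is an NE. Thus *Claim 1 holds for all admissible utilities and budgets if and only if the marginal costs are equal*.

Part (b) explains why $p$ plays no role. With equal marginal costs, a positive NE exists exactly when all agents share a favorite feasible total $S>0$. In that case there is no conflict for a welfare function to resolve.

**Remark 2.** The gap in Murhekar et al. [2023] is in their Lemma 3. Its proof checks their equation (26), which is a consequence of the stationarity conditions (20) and (21), but does not check (21) itself. When budgets are slack and agents value money, (21) forces every multiplier $\mu_i$ to be positive. In Example 1, their formula (24) gives multipliers proportional to $(3,3,-1)$.

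## 5 Unequal Costs: Two Modified Mechanisms

Choosing another $\beta$ does not repair Claim 1. Suppose $u_i(b,S)=b+a_i(S)$. Under any budget-balanced rule,
$$nW_1(s)=\sum_i\big(B_i+a_i(\|s\|_1)-c_i(s_i)\big).$$
Moving a little of the contribution from a costlier agent to a cheaper one increases this sum. So if payments are continuous and marginal costs are unequal, no positive vector with slack budgets maximizes $W_1$. We therefore relax either exact budget balance or the requirement that everyone contributes.

**Theorem 5.1.** *Let $c_{\max}=\max_jc_j$, and consider the payments*
$$\pi_i(s)=c_i(s_i)-\frac1n\Big(c_{\max}\|s\|_1+\sum_jd_j\Big).$$
*This mechanism never runs a deficit, and it equals $\mathcal M_{\beta^*}$ when the $c_i$ are equal. If its feasible set $K$ is nonempty, it has an NE. Every positive NE maximizes each $U_i$, and hence each $W_p$, over $K$.*

*Proof.* We have $\sum_i\pi_i(s)=\sum_i(c_i-c_{\max})s_i\le0$, so an NE exists by Section 3. Each $b_i(s)$ is affine in $\|s\|_1$, so Lemma 2 gives optimality. With equal $c_i$, the payment is $c_i(s_i)-\frac1n\sum_jc_j(s_j)$, which is that of $\mathcal M_{1-1/n}$. $\square$

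As in Claim 1, welfare here is compared under a fixed payment rule. The server's surplus is not counted.

For the second modification, we use the basic model of Murhekar et al. [2023, Section 2]. Contributions lie in a box $\prod_i[0,\tau_i]$, there are no budget constraints, and $U_i(s)=a_i(s)-c_i(s_i)+\pi_i(s)$ for a payoff function $a_i$. Costs need not be linear.

**Theorem 5.2.** *Suppose $V(s)=\frac1n\sum_j\big(a_j(s)-c_j(s_j)\big)$ is concave and differentiable on the box. The payments $\pi_i(s)=V(s)-a_i(s)+c_i(s_i)$ are budget-balanced and admit an NE. For every $p\le1$, every NE maximizes $W_p$ over all contribution vectors and all budget-balanced payments that give positive utilities.*

*Proof.* The payments sum to zero and make every utility equal to $V$. So a maximizer of $V$ is an NE. At any NE $s^*$, we have $\partial_iV(s^*)(s_i-s_i^*)\le0$ for all $i$ and all $s$ in the box. Summing over $i$ and using concavity gives $V(s)\le V(s^*)$.

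Under any budget-balanced payments, the utilities at $s$ have arithmetic mean $V(s)$. If they are positive, their $p$-mean is at most $V(s)$ by the power mean inequality. At $s^*$ all utilities equal $V(s^*)$, and so does their $p$-mean. $\square$

**Implications.** In general this rule requires the server to know the payoffs. If all agents have the same payoff function, it cancels and the rule is exactly $\mathcal M_{1-1/n}$. In that setting, the parameter $1-1/n$ maximizes welfare whether or not costs are equal.

## 6 Discussion

The existence part of Claim 1 holds in full. Its welfare part holds exactly for equal marginal costs, where one deviation proves it. The experiments of Murhekar et al. [2023] use a common marginal cost, so our counterexamples do not concern them. We have not revisited their analysis of best response dynamics.

Theorem 5.1 gives up a surplus, and Theorem 5.2 uses information about payoffs. It would be useful to know how closely an exactly balanced rule that depends only on costs can approximate the optimal $p$-mean welfare.

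## A Appendix to Section 3

**Individual budget constraints.** Suppose a deviating agent must respect only her own budget. She then has more deviations, so every equilibrium in this sense satisfies Definition 1. Parts (b) and (c) of Theorem 4.1 therefore still hold. Example 1 also stands, since each agent there is at an unconstrained optimum.

Existence can fail under this alternative. Take $n=2$, $c_i(x)=2x$, $\beta=1/2$, $(B_1,B_2)=(1,2)$, and $u_i(b,S)=b+2S$. Then $b_i(s)=B_i-\|s\|_1$ and $U_2(s)=2+\|s\|_1$. Every feasible vector has total at most $1$, so agent 2 can always add one unit within her own budget and gain. The existence part of Claim 1 thus needs the joint constraints of Definition 1.

**Caps on contributions.** Adding constraints $s_i\le\tau_i$ leaves $K$ a polytope, so Theorem 3.1 applies whenever $K$ is nonempty. Parts (b) and (c) of Theorem 4.1 use only arbitrarily small changes. They remain valid for equilibria and vectors strictly below the caps.

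## B Appendix to Section 4

*Proof of Lemma 1.* The left side of (2) equals $A\big((n-1)^2(1-\beta)+\beta\big)-C\beta(1-\beta)$. So $0$ is not a root, and on $(0,1)$ the equation is equivalent to
$$f(\beta):=\frac{(n-1)^2}{\beta}+\frac1{1-\beta}=\frac CA.$$
The derivative $f'(\beta)=-(n-1)^2/\beta^2+1/(1-\beta)^2$ is negative for $0<\beta<1-1/n$. Thus $f$ decreases strictly from $+\infty$ to $n^2$ on $(0,1-1/n]$. By Cauchy–Schwarz,
$$\frac CA=\Big(\sum_ic_i\Big)\Big(\sum_i\frac1{c_i}\Big)\ge n^2,$$
with equality exactly when all $c_i$ are equal. This proves existence, uniqueness, and part 1.

For part 2, put $w_j=A/c_j$. These numbers are positive and sum to $1$. Cauchy–Schwarz over the indices $j\ne i$ gives
$$f(\beta^*)=\sum_j\frac1{w_j}\ \ge\ \frac{(n-1)^2}{1-w_i}+\frac1{w_i}=f(1-w_i).$$
Since $f$ is strictly decreasing on $(0,\beta^*]$, this rules out $1-w_i<\beta^*$. Hence $1-\beta^*\ge w_i=A/c_i$. $\square$
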